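# Short Proofs for Privacy-Preserving Decentralized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zip-DL is a decentralized learning algorithm of Biswas et al. in which every node protects its messages with Gaussian noise that cancels over its neighborhood. This paper gives short, self-contained proofs of its convergence and privacy guarantees. Convergence follows from expanding one square in a weighted Euclidean norm. Privacy follows from one identity for the state of a node. Neither original statement holds exactly as printed, so we (i) prove the convergence rate with three corrections, (ii) prove a privacy bound that implies the original one after logarithmically many iterations, without its Gaussian-gradient assumption, and (iii) show by examples that these qualifications are necessary.

## 1 Introduction

In decentralized learning (DL), nodes alternate local gradient steps with averaging over a communication graph. The models they exchange can reveal their data. Zip-DL [1] addresses this by adding noise that leaves the network average unchanged. Its analysis has two principal theorems, a convergence rate [1, §4.2] and a privacy bound [1, §5.4]. We treat both.

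The convergence proof in [1] adapts that of Koloskova et al. [2]. It needs a variance proposition, a descent lemma, a recursion for the consensus distance, a lemma that unrolls this recursion, and a tuning lemma. Huang et al. [3] avoid the unrolling for decentralized SGD by adding separately proved recursions into one potential.

We use a potential of the same form, but treat it as a *norm* and run the usual one-step calculation for SGD directly in that norm. Table 1 shows what this removes.

| | Zip-DL [1], via [2] | Huang et al. [3] | This paper |
|---|---|---|---|
| Separate descent and consensus recursions | yes | yes | no |
| Unrolling of the consensus recursion | yes | no | no |
| Covers the privacy noise | yes | no | yes |

*Table 1: Ingredients of the convergence proofs.*

Our contributions are as follows.

- We derive the convergence rate from a single one-step inequality, importing no result on decentralized optimization (Theorem 4.2).
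- We bound the privacy loss against all other nodes together, without the virtual network of $n^2$ nodes used in [1] (Theorem 5.2).
- We show that the printed statements need correction (Section 6). The rate needs logarithmic factors, a factor $1/p$ in its second term, and a smaller exponent for nonconvex sample losses. The privacy bound needs a restriction on the number of iterations or the noise levels.

Sections 2 and 3 describe the setting and the algorithm. Sections 4 and 5 prove convergence and privacy, and Section 6 tests the original statements. Section 7 discusses related work and Section 8 concludes.

## 2 Preliminaries

### 2.1 Decentralized learning

Node $a\in\{1,\dots,n\}$ has a data distribution $\mathcal D_a$ and an objective $f_a(x)=\mathbb E_{\xi\sim\mathcal D_a}F_a(x,\xi)$ on $\mathbb R^d$. The nodes minimize $f=\frac1n\sum_af_a$, which has minimizer $x^*$ and minimum $f^*$. They start from a common deterministic model. At iteration $t$ they hold models $x_a^{(t)}$ with average $\bar x^{(t)}$. We write
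$$e_t=\mathbb E f(\bar x^{(t)})-f^*,\qquad r_t=\mathbb E\|\bar x^{(t)}-x^*\|^2 .$$

We stack the models as the rows of $X^{(t)}\in\mathbb R^{n\times d}$. On this space we use the inner product $\langle U,V\rangle=\frac1n\sum_a\langle u_a,v_a\rangle$ and its norm. The averaging matrix $J=\frac1n\mathbf 1\mathbf 1^\top$ and $P=I-J$ are complementary orthogonal projections.

### 2.2 Gossip averaging

Iteration $t$ uses a possibly random symmetric stochastic matrix $W^{(t)}$ with positive diagonal. The matrices and the data samples are mutually independent. The closed neighborhood of $a$ is $\Gamma_a^{(t)}=\{v:W^{(t)}_{av}>0\}$, and $d_a$ is its largest possible size. We omit $t$ when it is clear from context.

## 3 Zip-DL and Its Correlated Noise

### 3.1 Description

Fix a stepsize $\gamma>0$ and privacy parameters $\varsigma_a$. In each iteration, node $a$ draws $\xi_a\sim\mathcal D_a$ and fresh independent vectors $Y_{a\to v}\sim\mathcal N(0,\gamma^2\varsigma_a^2I_d)$ for $v\in\Gamma_a$. It computes
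$$y_a=x_a-\gamma\nabla F_a(x_a,\xi_a),\qquad Z_{a\to v}=Y_{a\to v}-\frac1{|\Gamma_a|W_{av}}\sum_{j\in\Gamma_a}W_{aj}Y_{a\to j}.$$
It sends $m_{a\to v}=y_a+Z_{a\to v}$ to $v$ and moves to $\sum_{v\in\Gamma_a}W_{av}m_{v\to a}$.

Let $G$ have rows $\nabla F_a(x_a,\xi_a)$, and let $N$ have rows $\sum_vW_{av}Z_{v\to a}$. Then
$$X^{(t+1)}=W(X^{(t)}-\gamma G)+N.\tag{1}$$

### 3.2 Core property

**Lemma 3.1.** *For every $a$, $\sum_vW_{av}Z_{a\to v}=0$, so $JN=0$. Given $X^{(t)}$, $G$ and $W$, the matrix $N$ is centered and*
$$\mathbb E\|N\|^2\le\gamma^2s^2,\qquad s^2:=\frac dn\sum_a\Big(1-\frac1{d_a}\Big)\varsigma_a^2 .$$

*Proof.* The contribution $(W_{av}Z_{a\to v})_{v\in\Gamma_a}$ of node $a$ to $N$ is the family $(W_{av}Y_{a\to v})_{v\in\Gamma_a}$ minus its arithmetic mean. It therefore sums to zero, and its expected sum of squares is $(1-1/|\Gamma_a|)\,d\gamma^2\varsigma_a^2\sum_vW_{av}^2$. Here $\sum_vW_{av}^2\le1$. The contributions of different nodes are conditionally independent and centered, so their second moments add. ∎

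## 4 Convergence of Zip-DL

### 4.1 Assumptions

We use the hypotheses of [1].

**Assumption 4.1.**

1. Every $F_a(\cdot,\xi)$ has an $L$-Lipschitz gradient.
2. Every $f_a$ is $\mu$-strongly convex, with $\mu>0$.
3. The quantities $\vartheta^2=\frac1n\sum_a\|\nabla f_a(x^*)\|^2$ and $\omega^2=\frac1n\sum_a\mathbb E\|\nabla F_a(x^*,\xi_a)-\nabla f_a(x^*)\|^2$ are finite.
4. For some $p\in(0,1]$ and all $U$ and $t$, $\mathbb E\|PW^{(t)}U\|^2\le(1-p)\|PU\|^2$.

A nonnegative $L$-smooth function $\varphi$ on a Euclidean space satisfies
$$\|\nabla\varphi\|^2\le2L\varphi,\tag{2}$$
because $0\le\varphi(x-\nabla\varphi(x)/L)\le\varphi(x)-\|\nabla\varphi(x)\|^2/(2L)$.

Put $h_a(x)=f_a(x)-f_a(x^*)-\langle\nabla f_a(x^*),x-x^*\rangle$. Let $\mathcal L$ be any constant such that, for all $a$ and $x$,
$$\mathbb E\|\nabla F_a(x,\xi_a)-\nabla F_a(x^*,\xi_a)\|^2\le2\mathcal L\,h_a(x).\tag{3}$$
This adds no hypothesis: $\mathcal L=L^2/\mu$ always works, since $h_a(x)\ge\frac\mu2\|x-x^*\|^2$. If the sample losses are convex, then $\mathcal L=L$ works. To see this, apply (2) to $F_a(\cdot,\xi)$ minus its tangent at $x^*$ and take expectations.

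### 4.2 Convergence rates

Let $w_t=(1-\gamma\mu/2)^{-(t+1)}$ and $W_T=\sum_{t=0}^Tw_t$. The error considered in [1] is
$$E_T=\frac1{2W_T}\sum_{t=0}^Tw_te_t+\frac\mu2r_{T+1}.$$
(The statement in [1] has a stray factor $1/T$ in $W_T$. We use the definition from its proof.) Set
$$A=\omega^2+\frac{\vartheta^2}p+s^2,\qquad K=\max\Big\{\frac Lp,\ \mathcal L\Big\}.$$

**Theorem 4.2 (Convergence rate).** *Under Assumption 4.1, every $\gamma\le1/(16K)$ gives*
$$E_T\le\frac{r_0}\gamma\exp\Big[-\frac{\gamma\mu(T+1)}2\Big]+\frac{2\gamma\omega^2}n+\frac{24\gamma^2LA}p.\tag{4}$$
*Consequently, for every $T\ge1$ there is a constant stepsize such that*
$$E_T\le\frac{5\lambda\,\omega^2}{n\mu T}+\frac{97\lambda^2LA}{p\mu^2T^2}+16Kr_0\exp\Big[-\frac{\mu(T+1)}{32K}\Big],\tag{5}$$
*where $\lambda=\ln(3+\mu Tr_0/R)$ and $R=\frac{\omega^2}{n\mu T}+\frac{LA}{p\mu^2T^2}$. If $A=0$, the first two terms of (5) are omitted.*

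**Corollary 4.3.** *For $\rho>0$, let $\gamma=\min\big\{\frac1{16K},\frac{\rho n}{6\omega^2},\sqrt{\frac{\rho p}{72LA}}\big\}$. Then $E_T\le\rho$ once $T+1\ge\frac2{\gamma\mu}\ln\frac{3r_0}{\gamma\rho}$. Up to this logarithm, the number of iterations is*
$$\mathcal O\Big(\frac{\omega^2}{n\mu\rho}+\sqrt{\frac{LA}{p\rho\mu^2}}+\frac K\mu\Big).$$

For comparison, the bound printed in [1] is
$$\mathcal O\Big(\frac{\omega^2}{n\mu T}+\frac{LA'}{\mu^2T^2}+\frac{r_0L}p\exp\Big[-\frac{\mu p(T+1)}{192\sqrt3L}\Big]\Big),\tag{6}$$
where
$$A'=\frac{16-4p}{16-7p}\Big(\frac{\omega^2}2+\frac{9\vartheta^2}p+\frac dn\sum_{a,v}d_a\frac{(d_v-1)^2}{d_v}\varsigma_v^2\Big).$$
We have $A\le2A'$, and $s^2$ is smaller than the privacy term of $A'$ by a factor of at least $\sum_ad_a$.

The bound (5) can exceed (6), beyond a constant factor, in only three ways: through $\lambda$, through the factor $1/p$ in the second term, and through $K$ when $\mathcal L>L/p$. The first two are also present in the rate of [2] that [1] adapts. The third does not occur for convex sample losses. Proposition 6.1 shows that none of the three can be dropped.

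The proof uses the family of norms
$$\|U\|_\theta^2=\|JU\|^2+\theta\|PU\|^2,\qquad 0<\theta\le1,$$
which satisfy $\|U\|_\theta\le\|U\|$. A gradient step costs an additive $4\gamma L$ in the weight $\theta$, and a gossip step gains a factor $1+p$. The two effects balance for
$$\theta=\frac{4\gamma L}p,\qquad\theta'=\theta+4\gamma L=(1+p)\theta.$$
For $\gamma\le1/(16K)$ we have $\theta'\le\frac12$. Translate so that $x^*=0$, and put $\Phi_t=\mathbb E\|X^{(t)}\|_{\theta'}^2$.

**Lemma 4.4 (One step).** *If $\gamma\le1/(16K)$, then*
$$\Phi_{t+1}\le(1-\gamma\mu)\Phi_t-\frac\gamma2e_t+\gamma C,\qquad C:=\frac{2\gamma\omega^2}n+\frac{24\gamma^2LA}p .$$

### 4.3 Proofs

*Proof of Theorem 4.2 and Corollary 4.3.* Multiply the inequality of Lemma 4.4 by $w_t$, use $(1-\gamma\mu)w_t\le w_{t-1}$, and sum over $0\le t\le T$. Since $w_{-1}=1$ and $\Phi_0=r_0$,
$$\frac\gamma2\sum_{t=0}^Tw_te_t+w_T\Phi_{T+1}\le r_0+\gamma CW_T .$$
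Divide by $\gamma W_T$. This gives (4), because $\Phi_{T+1}\ge r_{T+1}$ and
$$\exp[\gamma\mu(T+1)/2]\le w_T\le W_T\le\frac{2w_T}{\gamma\mu}.$$

For (5), take $\gamma=\min\{\frac1{16K},\frac{2\lambda}{\mu T}\}$, or $\gamma=\frac1{16K}$ if $A=0$. If $\gamma=\frac1{16K}$, the first term of (4) is the last term of (5). Otherwise it is at most $\mu Tr_0\exp(-\lambda)\le R$. In the other two terms, use $\gamma\le2\lambda/(\mu T)$.

In the corollary, each term of (4) is at most $\rho/3$. ∎

*Proof of Lemma 4.4.* Condition on $X=X^{(t)}$, and write $\Xi=\|PX\|^2$ and $V=X-\gamma G$. By (1), Lemma 3.1 and the mixing hypothesis,
$$JX^{(t+1)}=JV,\qquad\mathbb E\|PX^{(t+1)}\|^2\le(1-p)\mathbb E\|PV\|^2+\gamma^2s^2 .$$
Since $(1-p)\theta'\le\theta$ and $\theta'\le2\theta$, we get $\mathbb E\|X^{(t+1)}\|_{\theta'}^2\le\mathbb E\|V\|_\theta^2+2\theta\gamma^2s^2$. Expanding the square,
$$\mathbb E\|X^{(t+1)}\|_{\theta'}^2\le\|X\|_\theta^2-2\gamma\langle JX+\theta PX,\mathbb EG\rangle+\gamma^2\mathbb E\|G\|_\theta^2+2\theta\gamma^2s^2.\tag{7}$$

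Let $H(U)=\frac1n\sum_ah_a(u_a)$. For our inner product, this function is $L$-smooth and $\mu$-strongly convex, with minimum $H(0)=0$. Write $H$ and $\nabla H$ for its value and gradient at $X$. Strong convexity and (2) give
$$\langle X,\nabla H\rangle\ge H+\frac\mu2\|X\|^2,\qquad|\langle PX,\nabla H\rangle|\le\sqrt{2LH\Xi}\le\frac H2+L\Xi.\tag{8}$$
Smoothness and $\nabla f(0)=0$ then give
$$f(\bar x)-f^*=H(JX)\le H-\langle PX,\nabla H\rangle+\frac L2\Xi\le\frac32(H+L\Xi).\tag{9}$$

Let $G^*$ have rows $\nabla F_a(0,\xi_a)$. Then $\mathbb EG=\nabla H+\mathbb EG^*$, with $J\,\mathbb EG^*=0$ and $\|\mathbb EG^*\|=\vartheta$. By (8), the cross term of (7) satisfies
$$\begin{aligned}2\langle JX+\theta PX,\mathbb EG\rangle&=2\langle X-(1-\theta)PX,\nabla H\rangle+2\theta\langle PX,\mathbb EG^*\rangle\\&\ge\big(H+\mu\|X\|^2-2L\Xi\big)-\big(L\Xi+\theta^2\vartheta^2/L\big).\end{aligned}$$
The samples are independent, so $\mathbb E\|JG^*\|^2=\omega^2/n$. By (3), the quadratic term satisfies
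$$\mathbb E\|G\|_\theta^2\le2\mathbb E\|G-G^*\|^2+2\mathbb E\|G^*\|_\theta^2\le4\mathcal LH+\frac{2\omega^2}n+2\theta(\omega^2+\vartheta^2).$$

Insert both estimates into (7). The terms that do not involve $X$ add up to
$$\frac{2\gamma^2\omega^2}n+\frac{\gamma^3L}p\Big(\frac{16\vartheta^2}p+8(\omega^2+\vartheta^2+s^2)\Big)\le\gamma C .$$
By $4\gamma\mathcal L\le\frac14$ and then (9), the remaining terms are at most
$$\begin{aligned}&\|X\|_\theta^2+3\gamma L\Xi-\gamma\mu\|X\|^2-\tfrac34\gamma H\\&\quad\le\|X\|_\theta^2+4\gamma L\Xi-\gamma\mu\|X\|^2-\tfrac\gamma2\big(f(\bar x)-f^*\big).\end{aligned}$$
Finally, $\|X\|_\theta^2+4\gamma L\Xi=\|X\|_{\theta'}^2\le\|X\|^2$. Taking expectations over $X$ proves the lemma. ∎

## 5 Pairwise Network Differential Privacy

### 5.1 Assumptions and definitions

Write $\mathcal D\sim_a\mathcal D'$ if two collections of data differ only at node $a$. The *view* of a node $v\ne a$ consists of its own model and the messages it receives during the $T$ iterations. The algorithm satisfies $(\alpha,\epsilon)$-pairwise network differential privacy (PNDP) [10] if, whenever $\mathcal D\sim_a\mathcal D'$, the two laws of this view have Rényi divergence of order $\alpha>1$ at most $\epsilon(a,v)$.

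We keep the smoothness and sensitivity hypotheses of [1]. We do not need its assumption that the gradient at a Gaussian point is Gaussian.

**Assumption 5.1.** Every $F_a(\cdot,\xi)$ is $L$-smooth. For all $x$, all $\xi$ in the support of $\mathcal D_a$ and all $\xi'$ in the support of $\mathcal D'_a$, we have $\|\nabla F_a(x,\xi)-\nabla F_a(x,\xi')\|\le\Delta$.

We use three standard properties of Rényi divergence [11].

- *Post-processing.* Applying the same map to both variables does not increase the divergence.
- *Gaussian shift.* The divergence between $\mathcal N(0,\sigma^2I)$ and $\mathcal N(b,\sigma^2I)$ is $\alpha\|b\|_2^2/(2\sigma^2)$.
- *Adaptive composition.* Suppose that, given any common past, the $t$-th terms of two random sequences have divergence at most $\epsilon_t$. Then the sequences have divergence at most $\sum_t\epsilon_t$.

### 5.2 Privacy analysis

Let $q$ be a common Lipschitz constant of the maps $x\mapsto x-\gamma\nabla F_a(x,\xi)$. One can always take $q=1+\gamma L$, and one can take $q=1$ for convex sample losses when $\gamma\le2/L$. Let $c_a$ be an upper bound on $|\Gamma_a|-1+(1/W_{aa}-1)^2$ over all possible gossip matrices.

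**Theorem 5.2 (Privacy).** *Under Assumption 5.1, $T$ iterations of Zip-DL satisfy $(\alpha,\epsilon)$-PNDP with*
$$\epsilon(a,v)=\frac{\alpha c_a\Delta^2}{2\varsigma_a^2}\sum_{t=0}^{T-1}(1+q+\dots+q^t)^2.\tag{10}$$
*The same bound holds for the joint view of all nodes other than $a$.*

*Proof.* Let $\mathcal R$ consist of the gossip matrices, the samples and noises of the other nodes, and two sample sequences for $a$, drawn from $\mathcal D_a$ and $\mathcal D'_a$. Each execution uses its own sequence, so $\mathcal R$ has the same law in both.

Let $M_t$ be the tuple of messages that $a$ sends to other nodes at iteration $t$. In both executions, the joint view is the same function of $(\mathcal R,M_0,\dots,M_{T-1})$. We apply adaptive composition to this sequence.

Fix $\mathcal R,M_0,\dots,M_{t-1}$. These determine all earlier messages between distinct nodes, identically in both executions. Lemma 3.1 gives $\sum_vW_{av}m_{a\to v}=y_a$. Eliminating the self-message from the update yields
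$$x_a^{(j+1)}=y_a^{(j)}+\sum_{v\ne a}W^{(j)}_{av}\big(m^{(j)}_{v\to a}-m^{(j)}_{a\to v}\big).\tag{11}$$
For $j<t$, the sum is the same in both executions. Hence $y_a^{(t)}$ is determined in each, and the differences $u_j=y_a'^{(j)}-y_a^{(j)}$ satisfy $\|u_j\|\le q\|u_{j-1}\|+\gamma\Delta$ with $u_{-1}=0$. Thus
$$\|u_t\|\le\gamma\Delta(1+q+\dots+q^t).$$

Now shift $Y_{a\to v}$ by $u_t$ for each $v\in\Gamma_a\setminus\{a\}$, and shift $Y_{a\to a}$ by $-(1/W_{aa}-1)u_t$. This leaves $\sum_jW_{aj}Y_{a\to j}$ unchanged, so it shifts every message in $M_t$ by $u_t$.

The two conditional laws of $M_t$ are therefore images, under one map, of Gaussians with covariance $\gamma^2\varsigma_a^2I$ whose means are at squared distance at most $c_a\|u_t\|^2$. Their divergence is at most $\alpha c_a\|u_t\|^2/(2\gamma^2\varsigma_a^2)$. Summing over $t$ gives (10). ∎

The bound of [1] is written for a fixed $W$. Without the virtual nodes, it reads
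$$\frac{2\alpha\gamma^2\Delta^2}{L+4\gamma^2L^2}\sum_{t=1}^{T-1}\sum_{w\in\Gamma_v}\frac{(2+4\gamma^2L)^t-1}{\sigma_{t,w}^2},\qquad\sigma_{t,w}^2=\sum_{j=1}^t(1-\gamma L)^{2j}\operatorname{Var}\big[(W^{j-1}N)_w\big],\tag{12}$$
where the variance is that of one coordinate. The printed sum also has a term $0/0$ at $t=0$. It stands for the divergence between identical initial models, so we read it as zero. The appendix of [1] has the exponent $j$ in place of $2j$, which affects nothing below.

**Corollary 5.3.** *Let $\gamma L\le1/3$ and $T\ge2$. Then (10) is at most (12) whenever*
$$(9/8)^T\ge BT^4,\qquad B:=c_aL\sum_w\varsigma_w^2/\varsigma_a^2 .$$
*So the bound of [1] holds for all $T$ beyond a threshold of order $\log(2+B)$.*

*Proof.* With $q=4/3$, (10) is at most $\alpha c_a\Delta^2T^3(16/9)^T/(2\varsigma_a^2)$. Since $W$ has operator norm 1, Lemma 3.1 applied to one coordinate gives $\sigma_{t,w}^2\le t\gamma^2\sum_i\varsigma_i^2$. Also,
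$$\frac{(2+4\gamma^2L)^t-1}{1+4\gamma^2L}=\sum_{j<t}(2+4\gamma^2L)^j\ge2^{t-1}.$$
One term with $t=T-1$ therefore makes (12) at least $\alpha\Delta^22^T/(2LT\sum_i\varsigma_i^2)$. Comparing the two estimates gives the condition. ∎

For convex sample losses and $\gamma L\le1/3$, (10) grows like $T^3$, whereas (12) grows exponentially.

## 6 Evaluation of the Original Statements

The following examples show why the qualifications above are needed. They satisfy the hypotheses of [1], and their proofs are in Appendix A. Sections 4 and 5 do not depend on them. Recall that $E_T\ge\frac\mu2r_{T+1}$.

**Proposition 6.1.** *Each of the following lower bounds holds for every constant stepsize.*

1. *There is a fixed problem with $r_{T+1}\ge\frac{\ln(T+1)}{16(T+1)}$ for all $T$.*
2. *For all $0<\mu<L$, there is a problem with $A'=0$, $p=1$ and $r_{T+1}\ge(1-\mu^2/L^2)^{T+1}r_0$.*
3. *Let $p\le\frac12$, let $n$ be even, and let all nodes use the same privacy parameter $\varsigma$. Suppose that one of $\vartheta,\omega,\varsigma$ equals 1 and the other two vanish. There is a problem with convex sample losses, $\mu=1$, $L=6$ and $d=r_0=2$, such that $r_{T+1}\ge cA/(pT^2)$ for all $T\ge2/p$. Here $c>0$ is an absolute constant.*

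Part 1 shows that (6) needs a logarithm. Part 2 contradicts its exponent when $L/\mu$ is large.

In part 3, take $T=\lceil p^{-2}\rceil$, with $n\ge T$ if $\omega=1$ and $n=2$ otherwise. As $p\to0$, (6) is $\mathcal O(A/T^2)$. So the factor $1/p$ is needed on each of the three parts of $A$, even if logarithmic factors are allowed.

**Proposition 6.2.** *For every $T\ge2$, there is a two-node problem whose privacy loss exceeds (12).*

## 7 Related Work

**Convergence of decentralized SGD.** Without privacy noise, the rate (5) is due to Koloskova et al. [2]. The closest proof to ours is that of Huang et al. [3], whose potential also gives the consensus error a weight of order $\gamma L/p$. Vogels et al. [4] use related weighted norms on static graphs. We claim neither the rate nor the potential. Our simplification is to expand the gradient step once, in that norm, and to control it through the single function $H$. Condition (3) is the expected smoothness of Gower et al. [5], and the weighted telescoping and stepsize choice follow Stich [6].

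**Other analyses.** Larsson and Michelusi [7] give an elementary contraction analysis, which bounds the distance of the stacked iterates through a fixed point of the algorithm. Versini et al. [8] obtain bias and variance expansions for a fixed matrix under higher-order smoothness. Takezawa et al. [9] sharpen the topology dependence for a fixed matrix using its full spectrum. We do not recover these refinements.

**Correlated noise and privacy.** Noise that cancels in the network average appears in the work of Gade and Vaidya [12] and of Vlaski and Sayed [13]. Fixing the observed messages and bounding the sensitivity of the hidden state is the method of Huang, Mitra and Vaidya [14]. Identity (11) lets us apply it to Zip-DL. Bellet et al. [15] place Zip-DL in a general matrix-factorization framework, which can account for the position of the attacker. Our closed-form bound does not.

**Lower bounds.** The piecewise quadratic loss behind part 3 of Proposition 6.1 adapts a device used for local SGD by Woodworth et al. [16] and Glasgow et al. [17].

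## 8 Conclusion

Both guarantees of Zip-DL follow directly from the cancellation of its noise. For convergence, cancellation confines the noise to a subspace that carries weight only $\mathcal O(\gamma L/p)$ in a suitable norm. For privacy, it lets the self-message be eliminated from the update, after which ordinary composition applies.

## Appendix A: Proofs of the Counterexamples

### A.1 Proof of Proposition 6.1

In parts 1 and 2 we take $n=d=1$ and $x^{(0)}=1$, so there is no privacy noise. Put $S=T+1$.

**Part 1.** Let $F(x,\xi)=x^2/2+\xi x$ with $\xi\sim\mathcal N(0,1)$. If $\gamma\ge1$, then $r_S\ge\gamma^2\ge1$. Otherwise, with $b=(1-\gamma)^{2S}$,
$$r_S=b+(1-b)\frac\gamma{2-\gamma}\ge\max\{b,\gamma/2\}.$$
Either $\gamma\ge\frac{\ln S}{8S}$, or $b\ge\exp(-4\gamma S)\ge S^{-1/2}$. Both cases give the claim.

**Part 2.** Let $F(x,\xi)=\xi x^2/2$, where $\xi\in\{-L,L\}$ has mean $\mu$. Then $r_S=(1-2\gamma\mu+\gamma^2L^2)^S$, and the base is at least $1-\mu^2/L^2$.

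**Part 3.** Take $W=(1-p)I+pJ$, start from $(1,1)$, and let
$$F_a((u,z),\xi)=u^2-\tfrac12u|u|+\big(\xi+(-1)^a\vartheta\big)u+3z^2,\qquad\xi\sim\mathcal N(0,\omega^2).$$
The function $2u-|u|$ has slopes 1 and 3, so Assumption 4.1 holds with $\mu=1$, $L=6$ and $x^*=0$. Note that $T\ge4$ and $A/(pT^2)\le1$. Below, $\gtrsim$ hides positive absolute constants.

If $\gamma\ge1/3$, the average second coordinate $(1-6\gamma)^t$ has modulus at least 1, and we are done. Assume $\gamma<1/3$, and put $\delta_t=u_1^{(t)}-u_2^{(t)}$. Pairing odd nodes with even ones gives
$$\mathbb E\bar u^{(t+1)}=(1-2\gamma)\mathbb E\bar u^{(t)}+\frac\gamma n\sum_a\mathbb E|u_a^{(t)}|\ge(1-2\gamma)\mathbb E\bar u^{(t)}+\frac\gamma2\mathbb E|\delta_t| .$$
Therefore
$$\sqrt{r_{T+1}}\ge\mathbb E\bar u^{(T+1)}\ge(1-2\gamma)^{T+1}+\frac\gamma2\sum_{t=0}^T(1-2\gamma)^{T-t}\,\mathbb E|\delta_t|.\tag{13}$$
If $\gamma\le1/T$, the first term is at least $1/32$, and we are done. Assume $\gamma>1/T$.

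We have $\delta_{t+1}=\beta_t\delta_t+\eta_t$, where $\beta_t$ is determined by the past and $\beta_t\ge\beta:=(1-p)(1-3\gamma)>0$. The $\eta_t$ are identically distributed and independent of the past.

- If $\vartheta=1$, then $\eta_t=2(1-p)\gamma\ge\gamma$.
- If $\omega=1$, then $\eta_t=(1-p)\gamma(\xi_2-\xi_1)$.
- If $\varsigma=1$, then $\eta_t$ is the first coordinate of $\sum_v(W_{v1}Y_{v\to1}-W_{v2}Y_{v\to2})$.

In the last two cases, $\eta_t$ is a centered Gaussian with variance at least $2(1-p)^2\gamma^2\ge\gamma^2/2$.

Let $\delta'_0=0$ and $\delta'_{t+1}=\beta\delta'_t+\eta_t$. By induction, $|\delta_t|$ stochastically dominates $|\delta'_t|$. This is immediate if $\vartheta=1$. In the Gaussian cases it holds because $\Pr(|b+\eta_t|>y)$ is nondecreasing in $|b|$.

For $t\ge T/2\ge1/p$ we have $\beta^t\le\frac12$. Also $1-\beta\le p+3\gamma$. Summing the geometric series for the mean or the variance of $\delta'_t$ gives
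$$\mathbb E|\delta_t|\gtrsim\frac\gamma{p+3\gamma}\quad\text{if }\vartheta=1,\qquad\mathbb E|\delta_t|\gtrsim\frac\gamma{\sqrt{p+3\gamma}}\quad\text{otherwise}.$$
Both expressions increase with $\gamma$. Evaluating them at $1/T\le p/2$ gives $\mathbb E|\delta_t|\gtrsim\sqrt{A/p}\,/\,T$ in all three cases. Finally,
$$\gamma\sum_{T/2\le t\le T}(1-2\gamma)^{T-t}\ge\frac{1-\exp(-\gamma T)}2\ge\frac14,$$
so (13) yields $r_{T+1}\gtrsim A/(pT^2)$. ∎

### A.2 Proof of Proposition 6.2

Take two nodes $a$ and $v$, with $W=J$, $d=1$, $\gamma=\frac14$, $\varsigma_v=1$ and $F(x,\xi)=x^2/2-\xi x$. Then $L=1$ and $\nabla F(x+Z,\xi)=\nabla F(x,\xi)+Z$, so the Gaussian-gradient assumption of [1] holds. Let all samples equal 0, except that those of $a$ equal $\Delta$ under $\mathcal D'$.

The first message from $a$ to $v$ is Gaussian with variance $\gamma^2\varsigma_a^2/2$, and its two means differ by $\gamma\Delta$. By post-processing, the privacy loss is at least $\alpha\Delta^2/\varsigma_a^2$, which tends to infinity as $\varsigma_a\to0$.

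On the other hand, the noise of $v$ alone gives $\sigma_{t,w}^2\ge(1-\gamma)^2\gamma^2/8$ for all $t\ge1$ and both nodes $w$. So (12) stays bounded as $\varsigma_a\to0$. ∎
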